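# Post-hoc Estimators for Learning to Defer Cannot Beat the Hold-out

Claude

*Autonomous unpublished manuscript*

## Abstract

A *post-hoc* estimator for learning to defer first trains a base model, and then fits a *rejector* that decides when to call a costly expert. The rejector must learn where the base model errs, which the model's own training sample may conceal. Holding out $m$ samples solves this, with estimation error $O(\sqrt{d/m})$ for rejectors of dimension $d$. This appears wasteful, since cross-validation, cross-fitting and joint training can also draw on the $n$ samples used for the base model. In this work, we prove that in the worst case, *no* procedure improves on the hold-out by more than a constant factor, however large $n$ is. The lower bound holds for noiseless binary labels and an explicit base learner, even if the procedure knows this learner and may replace its predictions. The proof exhibits a Gaussian problem, close to the interpolation threshold, in which arbitrarily many samples reveal little about a bit that matters for prediction. The same construction determines the minimax cost of choosing among $2^d$ arbitrary learning algorithms: it is of order $\sqrt{d/m}$ for classification, and $d/m$ for the squared loss.

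## 1 Introduction

In *learning to defer* (L2D), a classifier may pass an instance to an expert, at some cost [13, 15]. Narasimhan et al. [18] found that joint training of the classifier and rejector can underfit when the expert charges a fixed fee. They proposed *post-hoc estimators*, which freeze a base model and fit the rejector afterwards. Such two-stage methods have since been developed for model cascades, multiple experts, and other losses [7, 14, 19].

The guarantees of [18] are stated in terms of population risks, and that work closes by noting that the second stage adds estimation error of its own. This error has an unusual source. The rejector's targets are the mistakes of the base model, and a flexible model may make no mistakes on its training sample. The safe remedy is a *hold-out*: train the base model on $n$ samples, and the rejector on $m$ others. The rejector's error is then of order $\sqrt{d/m}$.

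When $n\gg m$, one would like to replace this by $\sqrt{d/(n+m)}$. Indeed, each of the $n+m$ samples is a fresh test point for a model trained without it. This is the motivation for cross-validation, and how far one can thereby "beat the hold-out" has been studied at least since Blum et al. [2]. Improvements are known for *stable* learners [9, 11]. The known obstacles concern cross-validation itself [10, 17], black-box testing [12], or risk estimation from the training sample [6]. They leave open that some other procedure makes full use of the data for every learner.

We show that there is no such procedure. Our contributions are:

(i) we prove that the hold-out is minimax optimal, up to a constant, for fitting a linear rejector on the base model's embedding, for all $n$, $m$ and $d$; the same holds for *every* rejector class of VC dimension $d$ once $m$ is moderately large (§3.1, Theorem 2);

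(ii) we deduce that with $N$ samples in total and a slowly varying learning curve, the optimal second-stage error is of order $(d/N)^{1/3}$, rather than $(d/N)^{1/2}$ (§3.2, Corollary 3);

(iii) we extend the lower bound to model selection, aggregation and risk estimation, which shows that oracle inequalities for general learners must depend on the size of a single validation fold (§4.3, Theorem 8).

## 2 Background and Notation

We write $c,C$ for positive absolute constants, whose values may change between statements. All proofs are in Appendix A.

### 2.1 Learning to Defer (L2D) Problem

Let $\mathbb P$ be a distribution over triples $(x,y,y_{\exp})$, comprising an instance in $\mathcal X$, a label in $\mathcal Y$, and the expert's prediction. For a fixed cost $c_0\in[0,1]$, a classifier $\bar h\colon\mathcal X\to\mathcal Y\cup\{\perp\}$ has risk

$$R_{\rm def}(\bar h)=\mathbb E\big[\mathbf 1(\bar h(x)\notin\{y,\perp\})+(c_0+\mathbf 1(y_{\exp}\ne y))\cdot\mathbf 1(\bar h(x)=\perp)\big].$$

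We take $\mathcal Y=\{\pm1\}$. Our upper bounds do not use this, and our lower bounds are unaffected by adding labels that never occur. We write $S_j$ for the first $j$ of a sequence of independent draws from $\mathbb P$.

### 2.2 Post-hoc Estimators

A *base learner* $\mathsf A$ maps a sample to a classifier $h\colon\mathcal X\to\mathcal Y$ and a summary $\Phi\colon\mathcal X\to\mathcal Z$, such as an embedding or a confidence score. A *rejector* is a function $r$ from a class $\mathcal R\subseteq\{0,1\}^{\mathcal Z}$. The resulting system defers when $r(\Phi(x))=1$, and predicts $h(x)$ otherwise. Our main example is the class of *linear rejectors* $r(z)=\mathbf 1(\langle v,z\rangle\le b)$ on $\mathcal Z=\mathbb R^d$.

If the rejector could be chosen with knowledge of $\mathbb P$, training on $n$ samples would give risk

$$B_n(\mathbb P)\doteq\inf_{r\in\mathcal R}\ \mathbb E\,R_{\rm def}(\mathsf A(S_n),r).$$

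We ask how closely this can be matched using $N=n+m$ samples. A *procedure* $\mathsf T$ is any measurable, possibly randomised, map from $S_N$ to a classifier with a defer option. It may depend on $\mathsf A$ and $\mathcal R$, and need not use either. The *minimax second-stage error* is

$$\varepsilon_{\mathcal R}(n,m)\doteq\sup_{\mathcal X,\mathsf A}\ \inf_{\mathsf T}\ \sup_{\mathbb P}\ \Big[\mathbb E\,R_{\rm def}(\mathsf T(S_{n+m}))-B_n(\mathbb P)\Big].\tag{1}$$

Note the order of the quantifiers: the procedure is tailored to the base learner.

### 2.3 Schemes for Fitting the Rejector

**Hold-out.** Run $\mathsf A$ on $S_n$, and minimise the empirical deferral risk over $\mathcal R$ on the other $m$ samples. The following guarantee is standard.

**Lemma 1.** *If $\mathcal R$ has VC dimension $d\ge1$, then $\varepsilon_{\mathcal R}(n,m)\le C\sqrt{d/(m+d)}$.*

**Cross-validation.** Split the data into $k$ folds of size $m=N/k$, run $\mathsf A$ on the complement of each, and fit the rejector to all $N$ out-of-fold predictions. Each model is trained on $n=N-m$ samples, so $B_n$ is the natural benchmark. For arbitrary learners, the known oracle inequalities have a remainder governed by $m$, rather than $N$ [21, 1].

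## 3 Limitations of Sample Reuse

### 3.1 The Hold-out is Minimax Optimal

Classical lower bounds fix the candidate predictors in advance [20]. All $N$ samples are then informative, and one only obtains the rate $\sqrt{d/N}$. Our main result shows that the upper bound of Lemma 1 is the correct one.

**Theorem 2.** *Let $c_0\in[0,1/3]$, let $n,m\ge0$ be integers, and put $N=n+m$.*

*(a) If $\mathcal R$ is the class of linear rejectors on $\mathbb R^d$, then*
$$c\sqrt{\frac d{m+d}}\ \le\ \varepsilon_{\mathcal R}(n,m)\ \le\ C\sqrt{\frac d{m+d}}.$$

*(b) If $\mathcal R$ contains at least two rejectors, then $\varepsilon_{\mathcal R}(n,m)\ge c/\sqrt{m+1}$.*

*(c) If $\mathcal R$ has VC dimension $d\ge1$, $N\ge3$ and $m\ge\sqrt{dN\log N}$, then*
$$c\sqrt{d/m}\ \le\ \varepsilon_{\mathcal R}(n,m)\ \le\ C\sqrt{d/m}.$$

*The lower bounds use distributions under which $y$ is a function of $x$. In (a) and (b), the base learner interpolates its sample and is computed by elementary linear algebra.*

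None of these rates improves with $n$. Part (b) applies even to the decision of whether to use the base model at all. In terms of $k$-fold schemes, part (a) gives the rate $\min\{1,\sqrt{kd/N}\}$. The factor $\sqrt k$ therefore cannot be removed by a sharper analysis, by bagging, or by retraining the classifier and rejector jointly.

### 3.2 A Cube-Root Rate for Slowly Varying Learning Curves

One may prefer to compete with the model trained on *all* $N$ samples. By Theorem 2 with $m=0$, this requires some assumption. Say that the learning curve of $\mathsf A$ on $\mathbb P$ is *slowly varying* if

$$B_j(\mathbb P)\le B_N(\mathbb P)+\frac{N-j}{N}\qquad\text{for all }j\le N.\tag{2}$$

In words, discarding one percent of the data raises the risk by at most $0.01$.

**Corollary 3.** *Let $c_0\in[0,1/3]$, and consider linear rejectors on $\mathbb R^d$ with $d\le N$. Then*
$$\sup_{\mathcal X,\mathsf A}\ \inf_{\mathsf T}\ \sup_{\mathbb P\text{ satisfying (2)}}\Big[\mathbb E\,R_{\rm def}(\mathsf T(S_N))-B_N(\mathbb P)\Big]=\Theta\big((d/N)^{1/3}\big).$$
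*The rate is attained by holding out $\lceil d^{1/3}N^{2/3}\rceil$ samples.*

## 4 A Hard Instance for Sample Reuse

For $d=1$, we need a hidden bit that changes the risk by about $1/\sqrt m$, and yet remains uncertain after $n+m$ samples. These demands pull against each other. A test point carries information of order $1/m$ about such a bit, and the training points are exchangeable with the test point. So the evidence from $n\gg m$ points must be almost entirely redundant.

### 4.1 A Single Hidden Direction

Let $\gamma$ denote the standard Gaussian law, in whichever dimension is needed, and let $\chi_D$ be the norm of a standard Gaussian vector in $\mathbb R^D$. For $D\ge3$, define

$$a_D\doteq\frac1{\mathbb E[1/\chi_D]},\qquad e_D\doteq\mathbb E\big[(a_D/\chi_D)^2\big].$$

Fix a subspace $V\subseteq\mathbb R^p$ of dimension $q$, with orthogonal projection $P_V$. Draw $u$ uniformly from the unit sphere of $V$. Given $u$, draw independent vectors $w_1,w_2,\ldots\sim\mathcal N(0,I-uu^\top)$. Each is orthogonal to $u$, and so removes exactly one dimension from the space in which $u$ may lie.

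**Lemma 4.** *Let $X$ have rows $w_1,\ldots,w_j$, and suppose $D\doteq q-j\ge3$. After averaging over $u$:*

*(a) $X$ has density $Z_V(X)\propto\det(XP_VX^\top)^{-1/2}$ with respect to $\gamma$, and $\mathbb E_\gamma Z_V^2=\prod_{i=D+1}^{q}e_i$.*

*(b) Given $X$, the next vector has density $w\mapsto a_D/\|\Pi w\|$ with respect to $\gamma$, where $\Pi$ projects onto $V\cap\ker X$.*

*(c) For every $D\ge3$, we have $e_De_{D+1}=\frac{D-1}{D-2}$ and $1\le e_D\le1+\frac1{D-2}$.*

Thus, the predictability of the next vector depends only on the *remaining* dimension $D$. Our key observation is that the same is true of the evidence about $V$.

**Lemma 5.** *Let $M\ge4$ and $K\ge2$ be integers, and $p=N+KM$. Let $V_0=\mathbb R^p$, and let $V_1$ be a subspace of dimension $N+M$. Write $\mu_0,\mu_1$ for the resulting laws of the first $N$ vectors. Then, for every $N$,*
$$\mathbb E_{\mu_0}\big[(d\mu_1/d\mu_0)^2\big]\le\sqrt{2K}.$$

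Intuitively, knowing that $u\in V_1$ increases the squared predictive signal by a factor of about $K$. The second moment of the likelihood ratio for this fact is only about $\sqrt K$. We now exploit the gap between the two.

### 4.2 From Hidden Directions to Deferral

Given $n,m\ge0$ and $d\ge1$, set

$$M=4(m+d),\quad K=2^{84},\quad \alpha=K^{-3/4},\quad s=\lceil\alpha d/2\rceil,\quad t=\sqrt{\frac{s}{32M}}.\tag{3}$$

Then $1\le s\le d$, $t\le1/4$, and $1/K=2^{-21}\alpha$. We make no attempt to optimise constants. Let $p,V_0,V_1$ be as in Lemma 5, with $V_1$ spanned by the first $N+M$ coordinates.

**The prior.** Independently for each $l\in[d]$, draw $\theta_l\sim\mathrm{Bernoulli}(\alpha)$, and then draw $u_l$ uniformly from the unit sphere of $V_{\theta_l}$.

**The distribution.** An instance is a pair $x=(w^+,w^-)$, where each $w^\pm=(w_1^\pm,\ldots,w_d^\pm)$ lies in $(\mathbb R^p)^d$. Draw $y=+1$ with probability $\nu$, and then draw independently

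$$w_l^{y}\sim\mathcal N(0,I-u_lu_l^\top),\qquad w_l^{-y}\sim\mathcal N(0,I).$$

We call $w^y$ *planted* and $w^{-y}$ the *decoy*. Given $(u_l)$, the label is almost surely determined by $x$. The expert errs independently with probability $\bar c-c_0$, so that deferring has expected cost $\bar c$. The values of $\nu$ and $\bar c$ are chosen in the proofs.

**The base learner.** Let $\Pi_l$ project onto the subspace of $V_1$ orthogonal to the $n$ planted training vectors with index $l$. Almost surely, this subspace has dimension $M+m$. Define

$$\Phi_l(x)=\log\frac{\|\Pi_lw_l^-\|}{\|\Pi_lw_l^+\|},\qquad h(x)=+1\iff\max_l\Phi_l(x)>0.\tag{4}$$

If either norm vanishes, set $\Phi_l(x)=\operatorname{sign}(\|\Pi_lw^-_l\|-\|\Pi_lw^+_l\|)$ instead. This has probability zero on a fresh instance, and it makes $h$ correct on every training point. The quantity $\|\Pi_lw\|$ is a rescaled, ridgeless Mahalanobis distance to the training vectors, computed within $V_1$.

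The next two lemmas contrast what is possible with and without $\theta$. Write $\Lambda_\theta(x)=\sum_l\theta_l\Phi_l(x)$ and $|\theta|=\sum_l\theta_l$.

**Lemma 6.** *Fix $\theta$, $(u_l)$ and almost any training sample. Let $Q_\pm$ be the law of $\Lambda_\theta(x)$ given $y=\pm1$. These laws depend only on $|\theta|$, are reflections of each other, and satisfy $\frac{dQ_+}{dQ_-}(\lambda)=e^\lambda$. If $|\theta|\ge s$, then $Q_+(\Lambda_\theta\ge2t)\ge3/64$. Moreover,*
$$\mathbb E_\theta\,Q_+(\Lambda_\theta\ge2t)\ \ge\ 2^{-13}\,\frac{\alpha d}{Mt^2}.$$

**Lemma 7.** *Under the prior, and given $S_N$, a fresh pair $(x,y)$ has density $\mathbb P(y)\,g(w^y)$ with respect to $\gamma$ and counting measure, for a density $g$ that depends on $S_N$. Writing $g^\pm=g(w^\pm)$, we have for all $\tau\in(0,1/4]$,*
$$\mathbb E\int(g-1)^2\,d\gamma\le\frac{32d}{KM},\qquad \mathbb E\int(g^+-e^\tau g^-)_+\,d\gamma\le\frac{24d}{\tau KM}.$$

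So a linear rejector that knows $\theta$ has squared signal of order $\alpha d/M$ from $n$ samples. A procedure that does not know $\theta$ has only $O(d/(KM))$ from $n+m$ samples. Since $1/K\ll\alpha$, it forfeits a constant fraction of the available improvement.

### 4.3 Discussion and Extensions

**Choosing among learning algorithms.** The construction applies beyond deferral.

**Theorem 8.** *Let $n,m\ge0$ and $d\ge1$. Each statement below holds on a suitable instance space, with distributions whose labels in $\{\pm1\}$ are noiseless.*

*(a) There are $2^d$ learning algorithms $\mathsf A_\theta$ such that, for every procedure $\mathsf T$, some distribution has*
$$\mathbb E\,\mathrm{err}(\mathsf T(S_{n+m}))\ \ge\ \min_\theta\mathbb E\,\mathrm{err}(\mathsf A_\theta(S_n))+c\sqrt{d/(m+d)},$$
*where $\mathrm{err}$ is the misclassification error.*

*(b) The same holds for real-valued predictors and the squared loss, with remainder $c\,d/(m+d)$.*

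*(c) There is a learning algorithm $\mathsf A$ such that every estimator of $\mathrm{err}(\mathsf A(S_n))$ based on $S_{n+m}$ has mean absolute error at least $c/\sqrt{m+1}$ on some distribution.*

All three rates are attained with a single hold-out: by Hoeffding's inequality for (a) and (c), and by mirror averaging [8] for (b), where the predictors take values in $[-1,1]$.

**Relation to existing work.** Blum et al. [2] showed that a $k$-fold estimate is at least as accurate as a hold-out of one fold. Kearns and Ron [10] gave examples where leave-one-out fails. Nachum et al. [17] exhibited learners for which the mean squared error of $k$-fold cross-validation is of the same order as that of one fold. These results concern particular estimators, whereas ours concern all procedures, and cover prediction as well as estimation.

Luo and Barber [12] proved limits on testing the performance of an algorithm that can only be queried as a black box. In (1), the algorithm is fully known. Gastpar et al. [6] showed that the risk of overparameterised learners need not be estimable from the training sample, with examples that include linear functions over finite fields. This is the closest precedent for Theorem 8(c). Our use of real rather than finite-field constraints yields a predictive signal that is polynomial, rather than exponential, in the remaining dimension, and this gives the sharp dependence on $m$.

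The comparison of two Wishart laws in Lemma 4(a) was used by Eldan [5] to bound the efficiency of inverse covariance estimation. For L2D, Charusaie et al. [4] gave sample complexity bounds for joint and staged learning in terms of the capacities of the classifier and rejector classes. We place no capacity constraint on the base learner.

## 5 Discussion and Future Work

For arbitrary base learners, the second stage of a post-hoc estimator has a statistical cost that no reuse of data removes. This is a worst-case statement, with a very small constant. The hard distribution depends on $n$ and $m$, and its dimension exceeds the sample size. Cross-validation can still be much better than a hold-out for stable learners [9]. Our results show that some restriction, on the learner or on the distribution, is necessary for such a gain.

Our procedures receive no unlabelled data, and unlimited unlabelled data would reveal the hidden directions in §4.2. We leave open whether the hold-out remains optimal when the marginal distribution of $x$ is known. We also do not know whether the condition on $m$ in Theorem 2(c) is needed.

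## A Proofs

### A.1 Proof of Lemma 1

If $m<d$, any classifier that never defers has risk at most $1$, which suffices. Otherwise, condition on $S_n$. The loss of a rejector $r$ is $\mathbf 1(y\ne h(x))+r(\Phi(x))\,\omega$, where $|\omega|\le2$ and $\omega$ does not depend on $r$. A class of VC dimension $d$ has Rademacher average at most $C\sqrt{d/m}$ on $m$ points [3]. By symmetrisation and contraction, the empirical minimiser has expected risk at most $\inf_rR_{\rm def}(\mathsf A(S_n),r)+C\sqrt{d/m}$. Now average over $S_n$, using $\mathbb E\inf\le\inf\mathbb E$. $\square$

### A.2 Proof of Lemma 4

We use two classical facts [16].

- The Gram matrix $G$ of $j\le q$ standard Gaussian vectors in $\mathbb R^q$ has density proportional to $\det(G)^{(q-j-1)/2}e^{-\operatorname{tr}G/2}$.
- A random matrix of full row rank, whose law is invariant under right multiplication by orthogonal matrices, equals $G^{1/2}O$. Here $G$ is its Gram matrix, and $O$ is independent of $G$ and uniform among matrices with orthonormal rows.

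The components of the $w_i$ in $V^\perp$ are standard Gaussian and independent of the rest, so consider the components in $V$. After averaging over $u$, their law is orthogonally invariant. Given $u$, they are standard Gaussian in a space of dimension $q-1$. By the two facts, their density with respect to $\gamma$ is the ratio of the Gram densities for $q-1$ and $q$. This is proportional to $\det(XP_VX^\top)^{-1/2}$, and the argument is valid for all $j\le q-1$.

Appending a row $w$ multiplies this determinant by $\|\Pi w\|^2$. Under $\gamma$, the norm $\|\Pi w\|$ has law $\chi_D$ and is independent of $X$. This proves (b). It also shows that, under $\gamma$, $Z_V$ is a product of independent factors distributed as $a_i/\chi_i$ for $i=D+1,\ldots,q$. This completes (a).

For (c), we have $a_D=\sqrt2\,\Gamma(D/2)/\Gamma((D-1)/2)$ and $\mathbb E\chi_D^{-2}=1/(D-2)$. Hence $a_Da_{D+1}=D-1$, and
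$$e_De_{D+1}=\frac{(D-1)^2}{(D-2)(D-1)}=\frac{D-1}{D-2}.$$
Each $e_D\ge1$ by Jensen's inequality, and the upper bound on $e_D$ follows. $\square$

### A.3 Proof of Lemma 5

Write $X=G^{1/2}O$ with $G=XX^\top$. By Lemma 4(a), $Z_{V_0}$ is a function of $G$, while
$$Z\doteq\frac{d\mu_1}{d\mu_0}=\frac{Z_{V_1}}{Z_{V_0}}\propto\det(OP_{V_1}O^\top)^{-1/2}$$
is a function of $O$. So $Z$ and $Z_{V_0}$ are independent under $\gamma$. It follows that
$$\mathbb E_{\mu_0}Z^2=\mathbb E_\gamma Z^2=\frac{\mathbb E_\gamma Z_{V_1}^2}{\mathbb E_\gamma Z_{V_0}^2}=\frac{\prod_{i=M+1}^{N+M}e_i}{\prod_{i=KM+1}^{N+KM}e_i}\le\prod_{i=M+1}^{KM}e_i.$$
The last step extends the product in the numerator up to $N+KM$, using $e_i\ge1$. By Lemma 4(c), the square of the right-hand side is at most
$$\prod_{i=M}^{KM}e_ie_{i+1}=\frac{KM-1}{M-2}\le2K.\qquad\square$$

### A.4 Proof of Lemma 6

Put $D=M+m\le2M$. If $\theta_l=1$, then $u_l$ lies in the range of $\Pi_l$. Hence $\|\Pi_lw_l^y\|\sim\chi_{D-1}$ and $\|\Pi_lw_l^{-y}\|\sim\chi_D$, and all these norms are independent. So $Q_\pm$ depend only on $|\theta|$, and are reflections of each other.

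The density of $\chi_{D-1}$ with respect to $\chi_D$ is $\rho\mapsto a_D/\rho$. The likelihood ratio of $y=+1$ to $y=-1$, based on these $2|\theta|$ norms, is therefore $e^{\Lambda_\theta}$. This gives the formula for $dQ_+/dQ_-$.

Since $\chi_{D-1}$ is stochastically smaller than $\chi_D$, the law $Q_+$ stochastically dominates that of a sum $W$ of $|\theta|$ independent copies of $\xi=\log\chi_D-\log\chi_D'$. Here $\chi_D'$ is an independent copy of $\chi_D$. The second and fourth cumulants of $\log\chi_D^2$ are
$$\kappa_2=\sum_{i\ge0}(D/2+i)^{-2}\ge\frac2D,\qquad\kappa_4=6\sum_{i\ge0}(D/2+i)^{-4}\le6\kappa_2^2.$$
Thus $\xi$ is symmetric, with variance $\kappa_2/2\ge1/D$ and fourth cumulant $\kappa_4/8\le3(\operatorname{Var}\xi)^2$. Consequently $\mathbb EW^4\le6(\mathbb EW^2)^2$.

If $|\theta|\ge s$, then $\mathbb EW^2\ge s/(2M)=16t^2$. By symmetry and the Paley–Zygmund inequality,
$$\Pr(W\ge2t)\ge\tfrac12\Pr\big(W^2\ge\tfrac14\mathbb EW^2\big)\ge\tfrac12\cdot\tfrac9{16}\cdot\tfrac16=\tfrac3{64}.$$

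Finally, $|\theta|$ is an integer with mean $\alpha d$ and second moment at most $\alpha d(1+\alpha d)$. Paley–Zygmund and $1+\alpha d\le3s$ give
$$\Pr(|\theta|\ge s)=\Pr(|\theta|\ge\alpha d/2)\ge\frac{\alpha d}{4(1+\alpha d)}\ge\frac{\alpha d}{12s}=\frac{\alpha d}{384Mt^2}.$$
Multiplying by $3/64$ proves the last claim. $\square$

### A.5 Proof of Lemma 7

The sample is equivalent to the labels, the decoys, the expert's error indicators, and the matrices $X_1,\ldots,X_d$ of $N$ planted vectors each. The triples $(\theta_l,u_l,X_l)$ are independent of each other and of the remaining data. So the posterior factorises over $l$. By Lemma 4(b), a fresh planted tuple has density
$$g(w)=\prod_lg_l(w_l),\qquad g_l=\pi_lg_{l,1}+(1-\pi_l)g_{l,0}.$$
Here $\pi_l=\Pr(\theta_l=1\mid X_l)$, and $g_{l,1},g_{l,0}$ are the predictive densities for $V_1,V_0$. Their remaining dimensions are $M$ and $KM$. By Lemma 4(c), with norms in $L^2(\gamma)$,
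$$\|g_{l,1}-1\|^2\le\frac2M,\qquad\|g_{l,0}-1\|^2\le\frac2{KM},\qquad\text{so}\qquad\|g_l-1\|^2\le\frac4M\Big(\pi_l^2+\frac1K\Big).$$

Let $Z=d\mu_1/d\mu_0$. Then $X_l$ has density $1-\alpha+\alpha Z$ with respect to $\mu_0$, and $\pi_l=\alpha Z/(1-\alpha+\alpha Z)$. By Lemma 5,
$$\mathbb E\pi_l^2=\mathbb E_{\mu_0}\frac{\alpha^2Z^2}{1-\alpha+\alpha Z}\le2\alpha^2\sqrt{2K}\le\frac3K.$$
Hence $\mathbb E\|g_l-1\|^2\le16/(KM)$. By independence over $l$, and since $16d\le KM$,
$$\mathbb E\|g-1\|^2\le\Big(1+\frac{16}{KM}\Big)^d-1\le\frac{32d}{KM}.$$

For the second claim, let $U=(g^+-1)-e^\tau(g^--1)$. Under $\gamma$, its two terms are independent and centred. For $\tau\le1/4$, we thus have
$$g^+-e^\tau g^-\le U-\tau,\qquad\int U\,d\gamma=0,\qquad\int U^2\,d\gamma\le3\|g-1\|^2.\tag{5}$$
The claim follows from $(U-\tau)_+\le U^2/(4\tau)$. $\square$

### A.6 Proof of Theorem 2

The upper bounds follow from Lemma 1, as linear rejectors on $\mathbb R^d$ have VC dimension $d+1$. For the lower bounds, we bound the supremum over $\mathbb P$ in (1) from below by an average over the prior.

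Call $\bar c-R_{\rm def}$ the *saving* of a classifier. By Lemma 7, given $S_N$, predicting $+1$ or $-1$ at $x$ instead of deferring contributes, respectively,
$$\bar c\,\nu g^+-(1-\bar c)(1-\nu)g^-\qquad\text{or}\qquad\bar c(1-\nu)g^--(1-\bar c)\nu g^+\tag{6}$$
to the expected saving, as a density with respect to $\gamma$. So the saving of any procedure is at most the sum of the expected integrals of the two positive parts.

**Part (a).** Use the learner (4). Take $\bar c=1/3$ and $\nu/(1-\nu)=2e^{-t}$, so that $\nu\ge1/2$. The first expression in (6) equals $\frac\nu3(g^+-e^tg^-)$, and the second is at most $\frac\nu3(g^--e^tg^+)$. By Lemma 7 and $1/K=2^{-21}\alpha$, every procedure has average saving at most
$$\frac\nu3\cdot\frac{48d}{tKM}\le\frac\nu3\cdot2^{-15}\frac{\alpha d}{Mt}.$$

Now consider the linear rejector that defers when $\Lambda_\theta\le t$. Whenever it does not defer, some $\Phi_l$ is positive, and so $h=+1$. By Lemma 6, its saving is $\frac\nu3\Gamma_\theta$, where
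$$\Gamma_\theta\doteq Q_+(\Lambda_\theta>t)-e^tQ_-(\Lambda_\theta>t)=\mathbb E_{Q_+}\big(1-e^{t-\Lambda_\theta}\big)_+.$$
Since $1-e^{-t}\ge t/2$, Lemma 6 also gives
$$\mathbb E_\theta\Gamma_\theta\ge\frac t2\,\mathbb E_\theta Q_+(\Lambda_\theta\ge2t)\ge2^{-14}\frac{\alpha d}{Mt}.\tag{7}$$
The difference between the two savings is at least $\frac16\cdot2^{-15}\alpha d/(Mt)$. As $t\le\sqrt{d/(32M)}$ and $M=4(m+d)$, this is at least $c\sqrt{d/(m+d)}$.

**Part (b).** Take $d=1$ in the construction, so that $s=1$ and $t^2=1/(32M)$. Keep the classifier $h$ from (4). Replace the summary by a constant $z_0\in\mathcal Z$ at which two rejectors disagree. The benchmark can then either always defer or never defer. Take $\nu=1/2$ and $\bar c=1/2-t/128$.

If $\theta=1$, Lemma 6 shows that $h$ has error
$$\tfrac12-\tfrac12\,\mathbb E_{Q_+}\big(1-e^{-\Lambda_\theta}\big)_+\le\tfrac12-\tfrac3{128}(1-e^{-2t})\le\tfrac12-\tfrac{3t}{128}.$$
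So never deferring saves at least $t/64$. If $\theta=0$, always deferring saves $0$. The benchmark's average saving is thus at least $\alpha t/64$.

Let $\tau=\log((1-\bar c)/\bar c)$, which lies in $[t/32,1/4]$. The expressions in (6) equal $\frac{\bar c}2(g^\pm-e^\tau g^\mp)$. By Lemma 7, every procedure has average saving at most
$$\frac{24\,\bar c}{\tau KM}\le\frac{384}{tKM}=\frac{12288\,t}{K}\le\frac{\alpha t}{128}.$$
The difference is at least $\alpha t/128\ge c/\sqrt{m+1}$.

**Part (c).** The hypothesis and $m\le N$ imply $m/d\ge\log N\ge1$. For a constant $C_1\ge2$ to be chosen, put
$$\Delta=\lceil C_1m/d\rceil,\qquad n^*=\max\{0,\lfloor n/d\rfloor-\Delta\},\qquad N^*=\lceil N/d\rceil+\Delta,\qquad m^*=N^*-n^*.$$
Then $m^*+1\le(2C_1+6)\,m/d$.

Let $z_1,\ldots,z_d$ be shattered by $\mathcal R$. Draw $d$ independent distributions from the prior of part (b), with parameters $(n^*,m^*)$. A sample consists of a uniform group index $l\in[d]$, which is part of the instance, and a draw from the $l$th distribution. The summary is $z_l$. In each group, the base learner runs the learner of part (b) on the group's first $n^*$ samples, and predicts $+1$ if there are too few. By shattering, the benchmark can choose whether to defer separately in each group.

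Fix a group. Consider the events that it has fewer than $n^*$ samples in $S_n$, and that it has more than $N^*$ samples in $S_N$. By Bernstein's inequality and the hypothesis on $m$, each has probability at most
$$\exp\Big(-\frac{\Delta^2}{2N/d+2\Delta/3}\Big)\le\exp\Big(-\min\Big\{\frac{\Delta^2d}{4N},\frac{3\Delta}4\Big\}\Big)\le N^{-C_1/2}.$$

Condition on all group indices. Data from other groups are independent of this group's distribution. Outside the second event, the procedure's average risk on this group is thus at least the Bayes risk with $N^*$ samples. Outside the first event, the rejector from part (b) has the same risk as it had there. All expected losses lie in $[0,1]$. Part (b) therefore gives an average gap, in every group, of at least
$$c\sqrt{\frac{d}{(2C_1+6)\,m}}-2N^{-C_1/2}.$$
Since $d/m\ge1/N$ and $N\ge3$, a sufficiently large absolute constant $C_1$ makes the second term at most half of the first. Averaging over the groups completes the proof. $\square$

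### A.7 Proof of Corollary 3

Let $m=\lceil d^{1/3}N^{2/3}\rceil$ and $n=N-m$. Then $d\le m\le N$ and $\sqrt{d/m}\le m/N$. By Lemma 1 and (2), the hold-out has excess risk at most $m/N+C\sqrt{d/m}=O((d/N)^{1/3})$.

For the lower bound, use the distributions of Theorem 2(a). Let the learner apply (4) to its first $n$ samples, and return a constant model if it has fewer. Then $B_j=B_N$ for $n\le j\le N$, and the excess risk is at least $c\sqrt{d/(m+d)}\ge c'(d/N)^{1/3}$. Also $B_j\le1/3$ for all $j$, by always deferring. To verify (2), it suffices to show that $B_n\ge1/3-m/N$ for each distribution in the family.

Fix such a distribution and the training sample, and let $D=M+m$. For each $l$, the vector $\Pi_lw_l^y$ is a centred Gaussian in $D$ dimensions, with covariance $I-vv^\top$ for $v=\Pi_lu_l$. Put $\beta=\|v\|\le1$. Consider the Markov kernel that sends $\rho\ge0$ to $\|\beta\rho\,\mathbf e+\sqrt{1-\beta^2}\,\zeta\|$, where $\mathbf e$ is a unit vector and $\zeta$ is standard Gaussian in $\mathbb R^D$. It preserves the law $\chi_D$, and maps $\chi_{D-1}$ to the law of $\|\Pi_lw_l^y\|$. By data processing, the chi-squared divergence of the latter from $\chi_D$ is at most $e_D-1\le2/M$.

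So the joint density $g$ of the $d$ planted norms, relative to the decoy norms, satisfies
$$\|g-1\|^2\le(1+2/M)^d-1\le4d/M\le d/m.$$
Both $h$ and $\Phi$ are functions of the $2d$ norms. Apply (5) and (6) to this $g$, with $\tau=t$, and note that $\int U_+=\frac12\int|U|$. Every rejector then saves at most $\frac13\sqrt{3d/m}\le m/N$, as required. $\square$

### A.8 Proof of Theorem 8

We use the construction of §4.2, without the expert.

**Part (a).** Take $\nu/(1-\nu)=e^{-t}$, so that $\nu\ge1/3$. For each $\theta\in\{0,1\}^d$, let $\mathsf A_\theta$ predict $+1$ exactly when $\Lambda_\theta>t$. The constant prediction $-1$ has error $\nu$, and the learner with the true $\theta$ has error $\nu-\nu\Gamma_\theta$. By Lemma 7, any procedure has average error at least
$$\nu-\nu\,\mathbb E\int(g^+-e^tg^-)_+\,d\gamma\ \ge\ \nu-\nu\,2^{-15}\frac{\alpha d}{Mt}.$$
Comparing with (7) gives the claim.

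**Part (b).** Take $\nu=1/2$, and let $\mathsf A_\theta$ output $f_\theta=\tanh(\Lambda_\theta/2)$. For the true $\theta$, Lemma 6 gives $f_\theta=\mathbb E[y\mid\Lambda_\theta]$, so its risk is $1-\mathbb Ef_\theta^2$. As $Q_\pm$ are reflections and $\tanh^2t\ge t^2/2$, the prior average of $\mathbb Ef_\theta^2$ is at least $2^{-14}\alpha d/M$.

The best procedure outputs the posterior mean $(g^+-g^-)/(g^++g^-)$. Its average risk falls below $1$ by
$$\mathbb E\int\frac{(g^+-g^-)^2}{2(g^++g^-)}\,d\gamma\le\mathbb E\int\big(\sqrt{g^+}-\sqrt{g^-}\big)^2d\gamma=2\,\mathbb E\operatorname{Var}_\gamma\sqrt g\le2\,\mathbb E\|g-1\|^2.$$
By Lemma 7, this is at most $64d/(KM)=2^{-15}\alpha d/M$. The gap is therefore at least $2^{-15}\alpha d/M$.

**Part (c).** Take $d=1$ in part (a), and let $\mathsf A=\mathsf A_1$. The learner $\mathsf A_0$ always predicts $-1$, with known error $\nu$. Suppose an estimator of $\mathrm{err}(\mathsf A_1(S_n))$ has mean absolute error at most $\delta$ on this family. Output $\mathsf A_1(S_n)$ if the estimate is below $\nu$, and the constant $-1$ otherwise. This procedure has expected error at most
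$$\mathbb E\min\{\mathrm{err}(\mathsf A_1(S_n)),\nu\}+\delta\ \le\ \min_\theta\mathbb E\,\mathrm{err}(\mathsf A_\theta(S_n))+\delta.$$
By part (a), $\delta\ge c/\sqrt{m+1}$. $\square$
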